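# How Much Estimation Error Can Re-Optimization Absorb? Tight Loss Bounds for an LP-Based Control with a Frozen Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *Probabilistic Allocation Control* (PAC) for network revenue management when the linear program (LP) is re-optimized but the demand forecast is never updated. We assume i.i.d. demand over $k$ periods, a positive no-arrival probability, and a unique nondegenerate LP solution. Under re-optimization in every period, the known loss bound is quadratic in the forecast error. We show that the coefficient of $k$ is in fact exponentially small in the reciprocal of the error, and that bounded loss breaks down at errors of order $1/\log k$, not $1/\sqrt k$. We then let the forecast be the sample mean from an initial accept-all phase. If the LP rejects some product, the smallest loss over all phase lengths is asymptotic to an explicit constant times $\log^3 k$; the previous guarantee was $O(\sqrt k)$. With only a fixed number $N$ of re-optimizations, scheduled in advance, it is $\Theta((k^2\log^N k)^{1/(N+3)})$.

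*Subject classifications:* inventory/production: approximations/heuristics; probability: applications.

## 1. Introduction

A seller who re-optimizes an LP with a wrong forecast repeats the same mistake at every re-optimization. Yet each new solution also reacts to the remaining capacity, which records the effect of the earlier mistakes. This paper determines how far that feedback can substitute for a better forecast.

The control we study, PAC, turns the LP solution into acceptance probabilities. For known demand rates, Reiman and Wang (2008) show that one re-optimization improves on the $\sqrt k$ loss of the static control. Jasin and Kumar (2012) obtain bounded loss from frequent re-optimization under nondegeneracy.

Jasin (2015) isolates the effect of re-optimization on a forecast that is never revised. With error $\epsilon$ and re-optimization in every period, his Proposition 1 bounds the loss by $O(1+k\|\epsilon\|^2)$. Learning for $\tau$ periods then costs $O(\tau+k/\tau)$. His Remark 1 asks whether some learning length can beat $\sqrt k$, and balances these two terms at $\tau\approx\sqrt k$.

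We ask what happens after the error has been squared. Does each further re-optimization shrink it again? If so, where does the process stop? Under the assumptions of §2, we give three answers.

1. With re-optimization in every period, a small error acts through an explicit number $\eta(\epsilon)=O(\|\epsilon\|)$. When $\eta$ is comparable to $\|\epsilon\|$, we determine one plus the loss up to constant factors, uniformly in $k$. For long horizons the loss is of order $k\eta e^{-1/\eta}$.
2. If the forecast is a sample mean, the loss after learning changes from polynomial to bounded at $\kappa\log^3k$ samples, for an explicit constant $\kappa$.
3. If learning is costly and only $N$ prescheduled re-optimizations are allowed, the best loss is $\Theta((k^2\log^Nk)^{1/(N+3)})$. Two re-optimizations already beat $\sqrt k$.

Later work has improved on Jasin (2015) by updating the forecast or by changing the control. With re-estimation, Chen et al. (2024) prove bounded loss for PAC under nondegeneracy. Li et al. (2024) obtain bounded regret from a different control with $O(\log\log k)$ LP solves, even in degenerate problems. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) apply thresholds to the LP solution. Vera et al. (2024) study the robustness of a threshold control, and Gupta (2024) uses the LP only to identify its optimal basis. Forecast errors in resource-constrained pricing are studied by Ao et al. (2026).

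To our knowledge, the quadratic bound has remained the best one for PAC with a frozen forecast, and no matching lower bound was known. Our lower bounds concern PAC, not all controls.

Section 2 gives the model. Section 3 treats a given forecast, and §4 a learned one. Section 5 works out two examples, and §6 concludes. Proofs are in the appendix.

## 2. Model

### 2.1. The Setting

There are $k$ periods and $n_p$ products. In each period, independently, a request for product $j$ arrives with probability $\lambda_j>0$. No request arrives with probability $\lambda_0=1-\sum_j\lambda_j$, and we assume $\lambda_0>0$. Product $j$ has price $f_j>0$ and consumes column $A^j$ of a matrix $A\ge0$. The initial capacity is $kc$, with $c>0$.

The data $(A,f,c,\lambda)$ are fixed as $k$ grows. We write $\|\cdot\|$ for the maximum norm, and logarithms are natural.

### 2.2. The Deterministic Formulation

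Let $V(C,d)$ be the value of

$$\mathbf{DLP}[C,d]:\qquad \max f'x\quad\text{s.t.}\quad Ax\le C,\quad 0\le x\le d .$$

As in Jasin (2015), we assume that $A\lambda\not\le c$ and that $\mathbf{DLP}[c,\lambda]$ has a unique optimal solution $x^*$, which is nondegenerate (exactly $n_p$ constraints are active). The *loss* of a control is

$$\mathcal L^k=kV(c,\lambda)-\mathbf E[\text{revenue}].$$

Let $J_0=\{j:x_j^*=0\}$ and $J_1=\{j:x^*_j=\lambda_j\}$. Let $F$ be the set of remaining, *fractional* products, and $B$ the set of binding resources. The assumptions imply that $|F|=|B|\ge1$ and that $A_{BF}$ is invertible. Put

$$H=A_{BF}^{-1},\qquad G=HA_{BJ_1},\qquad p=H'f_F,\qquad \pi_j=f_j-p'A^j_B,\qquad q_j^*=x_j^*/\lambda_j .$$

Uniqueness and nondegeneracy give strict complementarity: $p>0$, and $\pi_j$ is positive on $J_1$, zero on $F$, and negative on $J_0$.

### 2.3. PAC with a Frozen Forecast

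**Definition 1.** Fix a forecast $\hat\lambda=\lambda+\epsilon$. At an optimization time with capacity $C$ and $n$ periods left, PAC computes an optimal solution $x$ of $\mathbf{DLP}[C,n\hat\lambda]$. Until the next optimization time, it accepts each request for product $j$ with probability $q_j=x_j/(n\hat\lambda_j)$, provided that capacity permits. Here $0/0=0$.

Ties between optimal solutions may be broken arbitrarily.

## 3. The Impact of a Fixed Estimation Error

In this section the forecast is given at time 0, and PAC re-optimizes in every period. For $j\in F$ and $v\in\mathbb R^{n_p}$, define

$$d_j(q;v)=(Gv_{J_1})_j+qv_j .$$

While the optimal basis is unchanged, the acceptance probability $q_j$ drifts by $d_j(q_j;\epsilon)/((n-1)\hat\lambda_j)$ when $n$ periods are left; see (7). This drift costs nothing by itself, because fractional products have zero reduced price. It matters only when it pushes some $q_j$ to 0 or 1.

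On the time scale $u=\log(k/n)$, the drift suggests the equations

$$\lambda_j\,y_j'(u)=d_j(y_j(u);v),\qquad y_j(0)=q_j^*,\qquad j\in F, \tag{1}$$

with $v=\epsilon$. Let $1/\eta(v)\in(0,\infty]$ be the first time at which some $y_j$ reaches $\{0,1\}$. Separating variables gives

$$\eta(v)=\max_{j\in F}\max\left\{\frac{\mathrm{LM}\big(d_j(q_j^*;v),\,d_j(1;v)\big)}{\lambda_j-x_j^*},\ \frac{\mathrm{LM}\big(-d_j(q_j^*;v),\,-d_j(0;v)\big)}{x_j^*}\right\}.$$

Here $\mathrm{LM}(a,b)=(a-b)/(\log a-\log b)$ is the logarithmic mean of $a,b>0$, with $\mathrm{LM}(a,a)=a$, and $\mathrm{LM}(a,b)=0$ if $\min\{a,b\}\le0$. The function $\eta$ is continuous and positively homogeneous, so $\eta(v)=O(\|v\|)$. Finally, define

$$\Psi(k,\theta)=\left[\theta\,\log\left(1+\frac{e^{1/\theta}}{\theta^2k}\right)\right]^{-1}.$$

**Theorem 1.** *Suppose that PAC re-optimizes in every period. For every $K>0$ there are $M,\theta_0>0$ such that the following hold for all $k\ge1$, $0<\theta\le\theta_0$, and $\|\epsilon\|\le K\theta$.*

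*(a) If $\eta(\epsilon)\le\theta$, then $\mathcal L^k\le M\,\Psi(k,\theta)$.*

*(b) If $\eta(\epsilon)=\theta$, then $1+\mathcal L^k\ge\Psi(k,\theta)/M$.*

Part (a) covers every small error. It shows that the loss is bounded whenever $\|\epsilon\|\le\gamma/\log k$, for a suitable constant $\gamma>0$. The quadratic bound requires $\|\epsilon\|=O(k^{-1/2})$ for the same conclusion.

Part (b) shows that the bound is tight in every direction with $\eta>0$. In such a direction, a small fixed error costs $\Theta(k\eta e^{-1/\eta})$ once $k\ge e^{1/\eta}/\eta^2$. The loss is still linear in $k$, but its slope vanishes faster than every power of the error. Substituting $\theta=\alpha/\log k$ locates the transition.

**Corollary 1.** *In the setting of Theorem 1, fix $\alpha>0$ and $v$ with $\eta(v)=1$, and let $\epsilon=\alpha v/\log k$. Then*

$$\mathcal L^k=\begin{cases}O(1),&\alpha<1,\\ \Theta(\log k/\log\log k),&\alpha=1,\\ \Theta(k^{1-1/\alpha}/\log k),&\alpha>1.\end{cases}$$

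Some errors push the acceptance probabilities away from both endpoints. They form the open cone

$$\mathcal C=\{v: d_j(0;v)>0>d_j(1;v)\text{ for all }j\in F\},$$

which is nonempty exactly when the range of $G$ contains a strictly positive vector. Small errors of this kind are harmless over every horizon.

**Proposition 1.** *Suppose that PAC re-optimizes in every period. For every compact $\mathcal K\subset\mathcal C$ there are $M,\theta_0>0$ such that $\mathcal L^k\le M$ for all $k\ge1$, $0<\theta\le\theta_0$, and $\epsilon\in\theta\mathcal K$.*

## 4. The Impact of the Learning Length and the Schedule

We now consider the scheme of Jasin (2015, §3), with a deterministic learning length $1\le\tau<k$.

**PAC with a single estimation**

1. During the first $\tau$ periods, accept every request that capacity allows.
2. At time $\tau$, let $\hat\lambda$ be the vector of observed request frequencies, and solve the LP.
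3. Apply PAC for the rest of the horizon without changing $\hat\lambda$.

Let $\Sigma=\operatorname{diag}(\lambda)-\lambda\lambda'$, which is positive definite because $\lambda_0>0$. Define

$$\sigma=\max\{\eta(v):v'\Sigma^{-1}v\le1\},\qquad \kappa=\frac{8\sigma^2}{27},\qquad \rho=\sum_{j\in J_0}\lambda_j|\pi_j| .$$

We have $\sigma>0$, since $\eta$ is positive at the unit vector of any fractional product. The number $\rho$ is the cost of one learning period.

**Theorem 2.** *Suppose that PAC with a single estimation re-optimizes in every period after time $\tau=\tau_k$.*

*(a) If $\liminf\tau/\log^3k>\kappa$ and $\tau\le k/\log k$, then $\mathcal L^k=\rho\tau+O(1)$.*

*(b) If $\tau/\log^3k\to\alpha\kappa$ with $0\le\alpha<1$, then $\mathcal L^k=k^{1-\alpha^{1/3}+o(1)}$.*

*(c) If $J_0\ne\varnothing$, then $\min_\tau\mathcal L^k=(\rho\kappa+o(1))\log^3k$.*

A shorter learning phase therefore does beat $\sqrt k$. At $\tau=\lceil\sqrt k\rceil$, all but $O(1)$ of the loss is incurred during learning. If $J_0=\varnothing$, part (a) gives bounded loss with no re-estimation.

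The cube comes from a competition between two exponentials. An error with $\eta\approx\theta$ has probability roughly $\exp(-\tau\theta^2/(2\sigma^2))$ and costs roughly $ke^{-1/\theta}$. The product is largest at $\theta=(\sigma^2/\tau)^{1/3}$, where it equals $k\exp(-\tfrac32(\tau/\sigma^2)^{1/3})$. This is 1 when $\tau=\kappa\log^3k$.

The next theorem measures the contribution of each re-optimization.

**Theorem 3.** *Suppose that $J_0\neq\varnothing$, and fix an integer $N\ge0$. Let PAC with a single estimation solve the LP at deterministic times $\tau=t_0<t_1<\dots<t_N<k$. Then*

$$\min_{t_0,\dots,t_N}\mathcal L^k=\Theta\Big(\big(k^2\log^Nk\big)^{1/(N+3)}\Big).$$

The rates for $N=0,1,2$ are $k^{2/3}$, $k^{1/2}\log^{1/4}k$, and $(k\log k)^{2/5}$. For comparison, Theorem 1 of Jasin (2015) uses about $k^{1/4}$ periodic re-optimizations to guarantee $O(\sqrt k)$. The schedule in our proof is geometric. Each re-optimization multiplies the remaining horizon, and with it the cost of the error, by a factor of order $\sqrt{\log k/\tau}$.

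**Remark 1 (A Biased Estimate Can Do Better).** Suppose that $\mathcal C\ne\varnothing$. In Proposition 1, take $\mathcal K$ to be a closed ball around some $v\in\mathcal C$. Add $\theta_0v$ to the observed frequencies, and truncate at zero. If $\tau$ is a large multiple of $\log k$, Hoeffding's inequality puts the resulting error in $\theta_0\mathcal K$ with probability at least $1-1/k$. The proof of Proposition 1 allows for the capacity used during learning, so re-optimization in every period gives a total loss of $O(\log k)$. By Theorem 2(c), the unbiased estimate cannot match this when $J_0\ne\varnothing$. The direction of the bias depends only on the optimal basis, but its admissible size depends on the instance. (Er and Liu (2025) adjust the input of a fluid model for a different purpose, in two-stage capacity planning.)

## 5. Examples

Both examples have one resource, two products that each use one unit of it, and $f_1>f_2$.

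First let $\lambda=(0.3,0.4)$ and $c=0.5$. Product 2 is fractional, and $d_2(q;\epsilon)=\epsilon_1+q\epsilon_2$. A 10% error in the high-fare rate alone gives $\eta=0.15$ and $e^{-1/\eta}\approx1.3\times10^{-3}$. Halving the error squares this factor, to about $1.6\times10^{-6}$. The cone $\mathcal C$ is $\{\epsilon_1>0>\epsilon_1+\epsilon_2\}$. It is thus safe to overestimate high-fare demand slightly while slightly underestimating total demand.

Next let $c<\lambda_1$, so that $F=\{1\}$ and $J_0=\{2\}$. Then $\eta(\epsilon)=\epsilon_1^+/(\lambda_1\log(\lambda_1/c))$, and Theorem 2(c) becomes

$$\min_\tau\mathcal L^k\sim\frac{8\,\lambda_2(f_1-f_2)(1-\lambda_1)}{27\,\lambda_1\log^2(\lambda_1/c)}\,\log^3k .$$

## 6. Closing Remarks

In a nondegenerate network, re-optimization postpones the cost of a small forecast error to an exponentially small final fraction of the horizon. This mechanism yields both the $1/\log k$ tolerance and the $\log^3k$ learning length.

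Our constants depend on the distance to degeneracy, and we make no claim about degenerate problems. Two other cases are left open: re-optimization times chosen adaptively, and a number of re-optimizations that grows with $k$, which would connect Theorems 2 and 3.

## Appendix. Proofs

The letters $M$ and $\gamma$ denote large and small positive constants that may change from line to line. Subscripted constants stay fixed. Constants depend only on the instance and on fixed parameters such as $K$, $N$, and $\mathcal K$. Put $\beta=\min_{j\in F}\min\{q_j^*,1-q_j^*\}$. In §§A.1–A.4, the error is small enough that $\lambda_j/2\le\hat\lambda_j<1$ for all $j$.

Three ingredients are adapted from earlier work. Identity (2) is the dual decomposition of Chen et al. (2024). Lemma 2 extends Proposition 3 of Bumpensanti and Wang (2020) to a wrong forecast. For $\epsilon=0$, recursion (7) is the martingale of Jasin and Kumar (2012).

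### A.1. Accounting for the Loss

A *state* $(C,n)$ consists of the remaining capacity and the number of periods left. Let

$$U(C,n)=p'C_B+n\sum_{j\in J_1}\pi_j\lambda_j,$$

and let $\mathcal L(C,n)$ be $U(C,n)$ minus the expected future revenue. By duality, $\mathcal L^k=\mathcal L(kc,k)$.

Let $D$ and $S$ be future demand and sales, and let $C^{\rm end}=C-AS$. Since $f'S=p'A_BS+\pi'S$,

$$\mathcal L(C,n)=\mathbf E\Big[p'C_B^{\rm end}+\sum_{j\in J_1}\pi_j(D_j-S_j)+\sum_{j\in J_0}|\pi_j|S_j\Big]. \tag{2}$$

We call the quantity in brackets the *waste*. All its terms are nonnegative. For any stopping time, the loss equals the expected waste incurred so far plus the expected loss from the state reached.

**Lemma 1.** *Let $Y=HC_B-nG\lambda_{J_1}$ and $\tilde D=D-n\lambda$. For every control and every $j\in F$,*

$$\mathcal L(C,n)\ \ge\ \gamma\,\mathbf E\big|Y_j-(G\tilde D_{J_1})_j-S_j\big|\ \ge\ \gamma\,|Y_j-\mathbf ES_j|\ \ge\ \gamma\operatorname{dist}(Y_j,[0,n\lambda_j]).$$

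*Proof.* Multiplying $C_B=C_B^{\rm end}+A_BS$ by $H$ gives

$$Y-G\tilde D_{J_1}-S_F=HC_B^{\rm end}-G(D-S)_{J_1}+HA_{BJ_0}S_{J_0}.$$

By strict complementarity, the norm of the right side is at most $M$ times the waste. The other two inequalities follow from Jensen's inequality and $0\le S_j\le D_j$. ∎

**Lemma 2.** *From any state $(C,n)$ with $n\ge1$, PAC with re-optimization in every period earns at least $V(C,n\hat\lambda)-M(\sqrt n+n\|\epsilon\|)$ in expectation.*

*Proof.* The function $V$ is monotone and positively homogeneous. It is also Lipschitz, being a minimum over finitely many dual vertices.

Let $C_l$ be the capacity with $l$ periods left, and put $b_l=C_l/l$. If capacity does not permit a sale of product $j$, then $x_j<1$, so $q_j\hat\lambda_j<1/l$. The conditional expected revenue of the period is therefore at least

$$V(b_l,\hat\lambda)-M\|\epsilon\|-M/l. \tag{3}$$

Let $\xi_l$ be the period's sales vector before the capacity check. Its conditional mean is the componentwise product $q\circ\lambda$. Since $b_l\ge A(q\circ\hat\lambda)$, for $l\ge2$ we have

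$$b_{l-1}-b_l\ \ge\ \frac{b_l-A\xi_l}{l-1}\ \ge\ \frac{A(q\circ\epsilon)+A(q\circ\lambda-\xi_l)}{l-1}.$$

Summing, and using the orthogonality of martingale differences, gives

$$\mathbf E\|(b_n-b_l)^+\|\le M\|\epsilon\|\,(1+\log(n/l))+M/\sqrt l .$$

Insert this into (3) and sum over $l=1,\dots,n$. ∎

### A.2. Regular States

For a state $(C,n)$ with $n\ge1$, define

$$X_{J_0}=0,\qquad X_{J_1}=n\hat\lambda_{J_1},\qquad X_F=HC_B-nG\hat\lambda_{J_1},$$

$$z_j=\frac{X_j}{n\hat\lambda_j}\quad(j\in F),\qquad w=(C-AX)_{B^c}.$$

Then $A_BX=C_B$, and for $j\in F$,

$$Y_j=X_j+n\,d_j(0;\epsilon)=n\big(\lambda_jz_j+d_j(z_j;\epsilon)\big). \tag{4}$$

Call the state *regular* if $w\ge0$, $z\le1$, and $X_j\ge1$ for all $j\notin J_0$.

Every feasible $x$ in $\mathbf{DLP}[C,n\hat\lambda]$ satisfies $f'x\le p'C_B+n\sum_{J_1}\pi_j\hat\lambda_j$, with equality only if $x=X$. In a regular state $X$ is feasible, so it is the unique optimum, and

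$$V(C,n\hat\lambda)=f'X=U(C,n)+O(n\|\epsilon\|). \tag{5}$$

PAC then accepts all requests in $J_1$, rejects all in $J_0$, and uses $q_F=z$. Moreover, $C\ge AX\ge A^j$ for $j\notin J_0$. Hence no waste occurs in a period that begins with an optimization in a regular state.

Suppose that these probabilities are held until $n'\ge1$ periods are left. Let $\tilde S$ be the *relaxed sales*, obtained by omitting the capacity check. Use primes for the state $(C-A\tilde S,n')$, and put $Q=A_{B^cJ_1}-A_{B^cF}G$. The definitions give

$$X_F'=X_F-\tilde S_F+G\big((n-n')\hat\lambda-\tilde S\big)_{J_1},\qquad w'=w+Q\big((n-n')\hat\lambda-\tilde S\big)_{J_1}. \tag{6}$$

The first identity can be rewritten as

$$z_j'=z_j+\frac{(n-n')\,d_j(z_j;\epsilon)+\mu_j}{n'\hat\lambda_j}, \tag{7}$$

where $-\mu$ is $\tilde S_F+G\tilde S_{J_1}$ minus its conditional mean. Thus $\mu$ is a sum of $n-n'$ bounded, centered, conditionally independent vectors. If $X'\ge0$ and $w'\ge0$, then $C-A\tilde S\ge0$, and the relaxed and actual sales coincide.

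Finally, suppose that PAC starts from $(C,T)$, with $\|C/T-c\|$ and $\|\epsilon\|$ sufficiently small. Every coordinate of the initial slack $w$ is then at least $\gamma T$. Let $D(t)$ be the demand in the first $t$ of these $T$ periods. Define the event

$$\mathcal S=\{w+Q(t\hat\lambda-D(t))_{J_1}\ge0\text{ for all }0\le t\le T\}.$$

The maximal Azuma–Hoeffding inequality gives

$$\mathbf P(\mathcal S^c)\le Me^{-T/M}. \tag{8}$$

On $\mathcal S$, the slack stays nonnegative for as long as it evolves by (6).

### A.3. Proof of Theorem 1

We prove a slightly more general statement, which is needed for Theorem 2. PAC may start from any state $(C,T)$ with $\|C/T-c\|\le K\theta$, and the bounds hold with $\mathcal L(C,T)$ and $\Psi=\Psi(T,\theta)$.

Write $\epsilon=\theta v$, so that $\|v\|\le K$, and let $y$ solve (1) for this $v$. Index states by the number of periods left. Let $\nu$ be the index of the first state that is not regular. No state with $n=1$ is regular, so $\nu\ge1$.

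**Step 1: Reduction to $\nu$.** No waste occurs before state $\nu$. Also,

$$U(C_\nu,\nu)-V(C_\nu,\nu\hat\lambda)\le M(1+\theta\nu).$$

If $\nu<T$, this follows from (5) at state $\nu+1$ and Lipschitz continuity. If $\nu=T$, it follows by comparison with $U(Tc,T)=V(Tc,T\lambda)$. Lemma 2 now gives

$$\mathcal L(C,T)\le M\,\mathbf E[\sqrt\nu+\theta\nu]. \tag{9}$$

**Step 2: The deterministic path.** We have $y_j'(u)=y_j'(0)e^{v_ju/\lambda_j}$. Hence $y$, $y'$, and $y''$ are uniformly bounded on $[0,2]$. On that interval, each $y_j'$ keeps its sign and varies by at most a constant factor. So there is $\gamma_0>0$ with the following properties.

- **(P1)** If $\eta(v)\le1$, then $\gamma_0(1-u)\le y_j(u)\le1-\gamma_0(1-u)$ for $u\in[0,1]$. Indeed, $y_j(u)$ is a convex combination of $q_j^*$ and $y_j(1)\in[0,1]$, with weight at least $\gamma(1-u)$ on $q_j^*$.
- **(P2)** If $|y_j(u)-q_j^*|\ge\beta/2$ for some $u\le2$, then $|y_j'|\ge\gamma_0$ on $[0,2]$, and $y_j'$ has the sign of $y_j(u)-q_j^*$.

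**Step 3: Tracking.** Let $\mu_l$ be the noise in (7) for the step from $l$ to $l-1$. Put

$$W_n=\sum_{l=n+1}^T\mathbf 1\{l>\nu\}\frac{\mu_l}{l-1},\qquad W_n^*=\max_{n\le l\le T}\|W_l\|,\qquad u_n=\theta\log\frac Tn .$$

As $n$ decreases, $W_n$ is a martingale, and $\sum_{l>n}(l-1)^{-2}\le2/n$. Thus, for $s>0$,

$$\mathbf P(W_n^*>s)\le Me^{-ns^2/M}. \tag{10}$$

We claim that, whenever $\nu\le n\le T$ and $u_n\le2$,

$$\|z(n)-y(u_n)\|\le M_0(\theta+W_n^*). \tag{11}$$

Fix $j$ and let $e_l=z_j(l)-y_j(u_l)$, so that $e_T=O(\theta)$. We have $u_{l-1}-u_l=\theta/(l-1)+O(\theta/l^2)$ and $\hat\lambda_j=\lambda_j+O(\theta)$. For $n<l\le T$, Taylor's formula and (7) therefore give

$$e_{l-1}=e_l+\frac{\theta v_je_l+\mu_{l,j}}{(l-1)\hat\lambda_j}+O\Big(\frac{\theta^2}{l}+\frac\theta{l^2}\Big).$$

Also $\theta\sum_{l=n+1}^T(l-1)^{-1}\le\theta+u_n\le3$. Summing yields

$$|e_n|\le M(\theta+W_n^*)+M\theta\sum_{l=n+1}^T\frac{|e_l|}{l-1},$$

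and the discrete Gronwall inequality proves (11).

**Step 4: The critical scale.** Put $r=Te^{-1/\theta}$, so that $1-u_n=\theta\log(n/r)$. Put $\ell=\log(1+1/(\theta^2r))$, so that $\Psi=1/(\theta\ell)$. Define

$$(m,a)=\begin{cases}(r,\theta),&\theta^2r\ge1,\\ (\Psi^2,1/\Psi),&\theta^2r<1.\end{cases}$$

Writing $\asymp$ for equality up to constant factors, we have

$$\frac\theta2\le a\le3,\qquad ma^2=\max\{1,\theta^2r\},\qquad \sqrt m+\theta m\asymp\Psi, \tag{12}$$

$$\frac a2-2\theta\ \le\ \theta\log\frac mr\ \le\ a+\theta . \tag{13}$$

In the first case, these follow from $\theta r\le\Psi\le\theta r/\log2$. In the second case, $a=\theta\ell$ and $\log 2\le\ell\le\log(1+e^{1/\theta}/\theta^2)\le3/\theta$, which gives (12). In that case $m/r=(e^\ell-1)/\ell^2$. This is at most $e^{\ell+1}$, and it is at least $e^{\ell/2}/3$ because $2\sinh(\ell/2)\ge\ell+\ell^3/24\ge\ell^2/3$. This gives (13).

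The same two cases show that

$$\theta r\le\Psi\le 2(\theta r+1/\theta). \tag{14}$$

**Step 5: Proof of (a).** Choose $M_1$ with $\log M_1\ge2+M_0/\gamma_0$, and let $M_1m\le n\le T$. Suppose that $\mathcal S$ occurs, that $M_0W_n^*\le\gamma_0a/4$, and that $\nu\ge n$. By (13),

$$1-u_\nu\ge a/2+\theta M_0/\gamma_0 .$$

Then (P1) and (11) put every $z_j(\nu)$ in $[\gamma_0a/4,\,1-\gamma_0a/4]$. By (12), $\nu a\ge M_1/3$ and $\nu\ge M_1/9$. For $M_1$ large enough, it follows that $X_j\ge1$ for all $j\notin J_0$. So state $\nu$ is regular, a contradiction.

By (8) and (10), therefore,

$$\mathbf P(\nu\ge n)\le Me^{-na^2/M}+Me^{-T/M}\qquad(M_1m\le n\le T). \tag{15}$$

Summing over $n$ gives $\mathbf E\nu\le M_1m+M/a^2+M\le Mm$. Now (9), Jensen's inequality, and (12) give $\mathcal L(C,T)\le M\Psi$.

**Step 6: Proof of (b) when the drift dominates.** Let $\eta(v)=1$, and fix $j$ with $y_j(1)\in\{0,1\}$. Choose $M_2$ with $\gamma_0\log(M_2/2)>2M_0$. Assume in this step that $\theta^2r\ge M_3$, for a sufficiently large constant $M_3$.

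Put $n=\lceil r/M_2\rceil$. For small $\theta$ we have $1+\theta\log(M_2/2)\le u_n\le2$. By (P2), $y_j(u_n)$ is at distance more than $2M_0\theta$ from $[0,1]$.

By (8) and (10), the event $\mathcal S\cap\{W_n^*\le\theta\}$ has probability at least $1/2$. On this event $\nu\ge n$, since otherwise state $n$ would be regular, contradicting (11). Because $n$ is large and the slack is nonnegative, state $\nu$ must have $z_i>1$ or $X_i<1$ for some $i\in F$. Also $|z_i-y_i(u_\nu)|\le2M_0\theta$, by (11).

- If $z_i>1$, then (P2) and (1) give $d_i(z_i;v)\ge\gamma$. By (4), $Y_i\ge\nu\lambda_i+\gamma\theta\nu$.
- If $X_i<1$, then $z_i<1/(\nu\hat\lambda_i)\le\beta/4$. Now (P2) and (1) give $d_i(z_i;v)\le-\gamma$. By (4), $Y_i\le2-\gamma\theta\nu$.

Lemma 1 at state $\nu$ yields $\mathcal L(C,T)\ge\gamma\theta r-M$. Since $\theta r\asymp\Psi$ and the loss is nonnegative, (b) follows.

**Step 7: Proof of (b) when the noise dominates.** Now assume $\theta^2r<M_3$. By (12), $ma^2\le M_3$, $m\le4M_3/\theta^2$, and $\Psi\asymp\sqrt m$. We may assume that $\Psi$ exceeds any given constant, since (b) is otherwise trivial. In particular, $\Psi\ge2$ implies $T\ge e^{1/(2\theta)}/\theta^2$.

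Put $n=\lceil M_4m\rceil$ for a large constant $M_4\ge M_1$. Then $n\le T$ for small $\theta$. By (10) and (15), the event $\{\nu<n,\ W_n^*\le a\}$ has probability at least $1/2$. By (13), $0\le1-u_n\le Ma$. On the event, (11) therefore gives $|z_j(n)-y_j(1)|\le Ma$, and (4) gives

$$|Y_j-n\lambda_jy_j(1)|\le Mna\le M_5\sqrt n .$$

Let $\tilde D$ be the centered demand of the last $n$ periods. Set

$$Z=\begin{cases}-(G\tilde D_{J_1})_j-\tilde D_j,&y_j(1)=1,\\ (G\tilde D_{J_1})_j,&y_j(1)=0.\end{cases}$$

Since $0\le S_j\le D_j$, Lemma 1 bounds the loss from state $n$ below by $\gamma\,\mathbf E(Z-M_5\sqrt n)^+$.

The linear form that defines $Z$ belongs to a fixed finite list, and it is nonzero. In the second case this is because $d_j(0;v)=\lambda_jy_j'(1)<0$, so that row $j$ of $G$ is nonzero. As $\Sigma$ is positive definite, the central limit theorem gives $\mathbf E(Z-M_5\sqrt n)^+\ge\gamma\sqrt n$ for large $n$. Hence $\mathcal L(C,T)\ge\gamma\Psi$. ∎

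### A.4. Proof of Proposition 1

We again allow any initial state with $\|C/T-c\|\le\theta$. Inequalities (8)–(10) still apply.

For $\epsilon\in\theta\mathcal K$, we can write $d_j(q;\epsilon)=-|\epsilon_j|(q-\bar q_j)$, where $\bar q_j\in[\gamma,1-\gamma]$ by compactness. For $l>\nu$, recursion (7) becomes

$$z_j(l-1)-\bar q_j=(1-h_l)(z_j(l)-\bar q_j)+\frac{\mu_{l,j}}{(l-1)\hat\lambda_j},\qquad h_l=\frac{|\epsilon_j|}{(l-1)\hat\lambda_j}\in[0,1].$$

So for $n\ge\nu$, $z_j(n)$ equals a convex combination of $z_j(T)$ and $\bar q_j$, plus a noise term. The noise term is a sum of increments of $W/\hat\lambda_j$ with monotone weights in $[0,1]$. Summation by parts bounds it by $2W_n^*/\hat\lambda_j$.

The convex combination stays a fixed distance from 0 and 1. For all $n$ above a constant, it follows that $\{\nu\ge n\}\subset\mathcal S^c\cup\{W_n^*>\gamma\}$. By (8) and (10), $\mathbf E\nu\le M$. Inequality (9) completes the proof. ∎

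### A.5. Proof of Theorem 2

We use the moderate deviation principle for i.i.d. vectors (Dembo and Zeitouni 1998, Theorem 3.7.1). Let $\epsilon$ be the error of the mean of $\tau$ samples, and let $I(v)=\frac12v'\Sigma^{-1}v$. Along any sequence with $\delta\to0$ and $\tau\delta^2\to\infty$, for closed $E$ and open $O$,

$$\limsup\frac{\log\mathbf P(\epsilon/\delta\in E)}{\tau\delta^2}\le-\inf_EI,\qquad \liminf\frac{\log\mathbf P(\epsilon/\delta\in O)}{\tau\delta^2}\ge-\inf_OI. \tag{16}$$

Capacity cannot block a sale during the first $\lfloor\gamma k\rfloor$ periods. Let $(C,T)$ be the state after learning, with $T=k-\tau$. For $\tau=o(k)$, identity (2) gives

$$\mathcal L^k=\rho\tau+\mathbf E\,\mathcal L(C,T),\qquad \|C/T-c\|\le M\tau/k. \tag{17}$$

Here $\mathcal L(C,T)$ is conditional on the learning data. For every $\tau$ and every schedule, we also have

$$\mathcal L^k\ge\rho\min\{\tau,\lfloor\gamma k\rfloor\},\qquad \mathcal L^k\ge\lambda_0^\tau\,k\,p'c_B . \tag{18}$$

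The second bound holds because PAC never sells if no request arrives during learning. Write $L=\log k$ and $\omega=L\epsilon$.

**Upper bounds.** Suppose that $\tau\le k/L$ and $\liminf\tau/L^3\ge\alpha\kappa$ for some $\alpha>0$. By Hoeffding's inequality, there is a constant $R$ with $\mathbf P(\|\omega\|>R)=O(k^{-2})$. The waste is always $O(k)$, so this event contributes $o(1)$ to $\mathbf E\,\mathcal L(C,T)$.

Fix $s\ge1/2$. On $\{\|\omega\|\le R,\ \eta(\omega)\le s\}$, apply the result of §A.3 with $\theta=s/L$. For $s=1/2$ it gives $\mathcal L(C,T)=O(1)$, directly from the definition of $\Psi$. In general, by (14), it gives

$$\mathcal L(C,T)\le k^{(1-1/s)^++o(1)}.$$

On the other hand, $\eta(\omega)>s$ implies $I(\omega)\ge s^2/(2\sigma^2)$. So (16) with $\delta=1/L$ gives

$$\mathbf P(\eta(\omega)>s)\le k^{-4\alpha s^2/27+o(1)}.$$

Elementary calculus shows that

$$\max_{s>0}\Big(1-\frac1s-\frac{4\alpha s^2}{27}\Big)=1-\alpha^{1/3},\quad\text{attained at } s^*=\frac{3}{2\alpha^{1/3}}. \tag{19}$$

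Fix $\Delta>0$, and take a finite grid $s_i=1/2+i\Delta$ that extends beyond $\max_{\|\omega\|\le R}\eta(\omega)$. We have $1/s_{i-1}-1/s_i\le4\Delta$. Splitting according to the events $\{s_{i-1}<\eta(\omega)\le s_i\}$ gives

$$\mathbf E\,\mathcal L(C,T)\le O(1)+k^{\max\{-\alpha/27,\ 1-\alpha^{1/3}+4\Delta\}+o(1)}.$$

If $\alpha>1$, a small $\Delta$ makes the exponent negative, which proves (a). If $0<\alpha<1$, letting $\Delta\downarrow0$ proves the upper bound in (b). For $\alpha=0$, that bound is trivial.

**Lower bounds.** Let $\tau/L^3\to\alpha\kappa$ with $0<\alpha<1$, so that $s^*>1$. Let $v^*$ attain the maximum that defines $\sigma$, and fix $0<\Delta<s^*-1$. Choose a bounded open neighborhood $O$ of $s^*v^*/\sigma$ on which $\eta>s^*-\Delta$. By (16),

$$\mathbf P(\omega\in O)\ge k^{-4\alpha(s^*)^2/27-o(1)}.$$

On this event, apply §A.3 with $\theta=\eta(\epsilon)$. Together with (14), it gives $\mathcal L(C,T)\ge k^{1-1/(s^*-\Delta)-o(1)}$. Multiply the two bounds, let $\Delta\downarrow0$, and use (19).

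Now let $\tau=o(L^3)$. By passing to subsequences, we may assume that $\tau$ is bounded or tends to infinity. If it is bounded, (18) gives a linear loss. Otherwise put $\delta=\tau^{-1/3}$, and let $O$ be a nonempty bounded open set on which $\eta>1$. By (16),

$$\mathbf P(\epsilon\in\delta O)\ge e^{-M\tau^{1/3}}=k^{-o(1)}.$$

On this event, §A.3 and (14) give $1+\mathcal L(C,T)\ge\gamma\delta Te^{-1/\delta}=k^{1-o(1)}$. This proves (b).

**Proof of (c).** Fix $\Delta\in(0,1)$. Part (a) with $\tau=\lceil(1+\Delta)\kappa L^3\rceil$ gives a loss of $(1+\Delta)\rho\kappa L^3+O(1)$.

By (b), applied along subsequences, every $\tau\le(1-\Delta)\kappa L^3$ gives a polynomially large loss. Every larger $\tau$ gives a loss of at least $(1-\Delta)\rho\kappa L^3$ for large $k$, by (18). Let $\Delta\downarrow0$. ∎

### A.6. Proof of Theorem 3

Put $\Lambda=(k^2\log^Nk)^{1/(N+3)}$. Let $n_i=k-t_i$ and $n_{N+1}=0$. *Stage* $i$ runs from state $n_i$ to state $n_{i+1}$.

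**Upper bound.** For a large constant $M_6$, take

$$\tau=\lceil\Lambda\rceil,\qquad \delta=\sqrt{(\log k)/\tau},\qquad n_{i+1}=\lceil M_6\delta n_i\rceil\quad(0\le i<N).$$

Then $n_N\asymp k\delta^N\asymp\Lambda^{3/2}$, so $n_i\ge\tau$ for all $i\le N$ when $k$ is large.

Hoeffding's inequality gives $\|\epsilon\|\le\delta$, except with probability $O(k^{-2})$. With the same exceptional probability, the noise in (7) for a stage $i$ that starts in a regular state satisfies $\|\mu\|\le M\delta n_i$.

Suppose that these events and $\mathcal S$ occur. Initially $z=q^*_F+o(1)$. By (7), each stage $i<N$ moves $z$ by at most $M/M_6$, where $M$ does not depend on $M_6$. Choose $M_6$ so that $NM/M_6\le\beta/4$. By induction, the states $n_0,\dots,n_N$ are regular, and no sale is blocked before state $n_N$. Hence, except with probability $O(k^{-2})$, PAC reaches a regular state at $n_N$ with no waste after learning.

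Consider the last stage from such a state, and let $\tilde S$ be its relaxed sales. Then

$$\mathbf E\|\tilde S-X\|\le M(n_N\|\epsilon\|+\sqrt{n_N}).$$

When a resource first blocks a sale, its relaxed consumption, including that request, exceeds its capacity. Each further sale that it blocks adds at least the smallest positive entry of $A$ to this excess. Since $AX\le C$, at most $M(1+\|\tilde S-X\|)$ sales are blocked in total.

By (5), the last stage therefore loses at most $M(n_N\|\epsilon\|+\sqrt{n_N})$. As $\mathbf E\|\epsilon\|\le M/\sqrt\tau$,

$$\mathcal L^k\le\rho\tau+M\big(n_N/\sqrt\tau+\sqrt{n_N}+1\big)=O(\Lambda).$$

**Lower bound.** Suppose that some schedules achieve $\mathcal L^k=o(\Lambda)$ along a subsequence. By (18), $\tau\to\infty$, and eventually $\tau\le\Lambda$. Define

$$O=\{v:\|v\|<9/\beta,\ \ d_j(q;v)>2\text{ for all }j\in F,\ q\in[\beta/2,1]\}.$$

This set is open. It contains the vector that equals $8/\beta$ on $F$ and 0 elsewhere.

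Put $\delta=\gamma_1\sqrt{(\log\tau)/\tau}$. By (16), we can choose $\gamma_1>0$ so small that eventually $\mathbf P(\epsilon\in\delta O)\ge\tau^{-1/2}$. By the central limit theorem, also $\mathbf P(\epsilon\in\tau^{-1/2}O)\ge\gamma$.

Let $i\le N$ be the first index with $n_{i+1}<\delta n_i$; it exists because $n_{N+1}=0$. Set $\theta=\delta$ if $i<N$, and $\theta=\tau^{-1/2}$ if $i=N$. We have $n_i\ge n_0\delta^i$, and in both cases

$$n_{i+1}\le\theta n_i,\qquad \mathbf P(\epsilon\in\theta O)\,\theta n_i\ \ge\ \gamma\,k\,\tau^{-1/2}\delta^N\ \ge\ \gamma\Lambda . \tag{20}$$

The last inequality uses $\tau\le\Lambda$ and the fact that $(\log\tau)/\tau$ is eventually decreasing. For the same reason, $\delta n_i\ge n_0\delta^{N+1}\to\infty$.

Condition on learning data with $\epsilon\in\theta O$. We show that the conditional loss is at least $\gamma\theta n_i$. By (20), this contradicts $\mathcal L^k=o(\Lambda)$.

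For $l<i$, let $\mu^{(l)}$ be the noise in (7) for stage $l$ if the states $n_0,\dots,n_l$ are all regular, and let it be zero otherwise. Since $n_{l+1}\ge\delta n_l$ for $l<i$,

$$\mathbf E\sum_{l<i}\frac{\|\mu^{(l)}\|}{n_{l+1}}\ \le\ M\sum_{l<i}\frac{\sqrt{n_l}}{n_{l+1}}\ \le\ \frac{MN}{\sqrt{\delta n_i}}\ \to\ 0 .$$

So, with probability at least $1/2$, the event $\mathcal S$ occurs and the noise terms in (7) have total absolute size at most $\beta/4$ in each coordinate. We work on this event.

Let $l$ be the first index at most $i$ for which state $n_l$ is not regular, and let $l=i$ if there is none. Initially $z\ge3\beta/4$, and the drift in (7) is positive on $[\beta/2,1]$. By induction, $z\ge\beta/2$ and $w\ge0$ at the states $n_0,\dots,n_l$, and the relaxed and actual sales agree up to state $n_l$. Since $n_l\to\infty$, also $X_j\ge1$ for all $j\notin J_0$. Two cases remain.

- *State $n_l$ is not regular.* Then $z_j>1$ for some $j\in F$. By (4), $Y_j\ge n_l(\lambda_j+d_j(1;\epsilon))$. Hence $Y_j-\mathbf ES_j\ge2\theta n_l\ge2\theta n_i$.
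- *State $n_l$ is regular, so $l=i$.* Take any $j\in F$. PAC uses the probability $z_j$ throughout stage $i$, so $\mathbf ES_j\le n_i\lambda_jz_j+n_{i+1}$. By (4) and (20), $Y_j-\mathbf ES_j\ge2\theta n_i-n_{i+1}\ge\theta n_i$.

In both cases, Lemma 1 at state $n_l$ gives a loss of at least $\gamma\theta n_i$. ∎

## References

Ao R, Jiang J, Simchi-Levi D (2026) The value of information in resource-constrained pricing. arXiv:2603.24974.

Bumpensanti P, Wang H (2020) A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* 66(7):2993–3009.

Chen G, Li X, Ye Y (2024) An improved analysis of LP-based control for revenue management. *Oper. Res.* 72(3):1124–1138.

Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York).

Er C, Liu M (2025) Decision-focused bias correction for fluid approximation. arXiv:2512.15726.

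Gupta V (2024) Greedy algorithm for multiway matching with bounded regret. *Oper. Res.* 72(3):1139–1155.

Jasin S (2015) Performance of an LP-based control for revenue management with unknown demand parameters. *Oper. Res.* 63(4):909–915.

Jasin S, Kumar S (2012) A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* 37(2):313–345.

Li G, Wang Z, Zhang J (2024) Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Reiman MI, Wang Q (2008) An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.* 33(2):257–282.

Vera A, Arlotto A, Gurvich I, Levin E (2024) Dynamic resource allocation: The geometry and robustness of constant regret. *Math. Oper. Res.*

Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* 67(3):1368–1391.
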